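# Sharp Regret Bounds for Stochastic Contextual Bandits with Known Reward Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many network decisions, the reward is a known function of an observed context and of the random state of the selected arm. Sakulkar and Krishnamachari showed that in this setting only the arms that are never optimal contribute logarithmic regret. Their bound has a suboptimal leading coefficient and an additive term polynomial in the inverse context probabilities. We determine the optimal regret as a joint function of the horizon and the context distribution. We give an explicit quantity $\Gamma_n$ and a parameter-free policy, PCB, with regret at most $\Gamma_n+C(1+\Gamma_n)^{3/4}$, where $C$ depends on neither the horizon nor the context distribution. The arm distributions are arbitrary, provided that no arm almost surely attains the largest possible reward of a context. No uniformly consistent policy improves on the leading term. In particular, we obtain the sharp size of the bounded regret that arises when an arm is optimal only for rare contexts. The same policy satisfies a finite-time bound with a universal constant and no dependence on the number of contexts, and we prove a matching minimax lower bound.

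## I. Introduction

A transmitter choosing among channels usually knows how much data it has to send. Once it has observed the capacity of a channel, it can compute what that channel would have delivered under any other load. An observation made in one context is therefore useful in all of them.

Sakulkar and Krishnamachari [1] modeled this as a contextual bandit with a known reward function. For $K$ arms and context probabilities $p_i$, their main theorem bounds the regret of their policy DCB($\epsilon$) after $n$ trials by

$$
\frac{4(2+\epsilon)\Delta_{\max}}{\Delta_o^2}\,|\overline{\mathcal O}|\ln n+O(1). \tag{1}
$$

Here $\overline{\mathcal O}$ is the set of arms optimal for no context, and $\Delta_o,\Delta_{\max}$ are the smallest and largest positive gaps. The $O(1)$ term contains $K^{4+2\epsilon}\sum_i p_i^{-2-2\epsilon}$. If one context is rare, this term dominates for an exponentially long time. Finding the best coefficient of $\ln n$ would thus describe only a small part of the problem. We look for a bound that stays sharp however the horizon compares with the context probabilities.

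### A. Motivating Examples

*1) Channel selection under bursty traffic.* With load $y$ and capacity $x$, the reward is $\min\{y,x\}$. A wide but unreliable channel may be best only during bursts, which have a small probability $\rho$. Bursts eventually provide free samples of this channel, but until then the transmitter must pay to explore it. We find the exact coefficient of $\ln(1/\rho)$ in this payment.

*2) Energy harvesting.* With available power $y$ and channel gain $x$, the reward is $\ln(1+yx)$. Testing a poor channel costs little when power is low. If low-power slots are rare, only part of the exploration can wait for them. Our formula identifies that part.

### B. Contributions

We propose the priced contextual bandit policy, PCB, and prove two pairs of matching bounds.

* **Sharp regret, uniformly over context distributions.** The regret of PCB is at most $\Gamma_n+C(1+\Gamma_n)^{3/4}$, with $\Gamma_n$ defined in (4). Every uniformly consistent policy has regret at least $(1-\delta)\Gamma_n-C_\delta$, even if it knows $p$. The constants depend on neither $n$ nor $p$.
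* **Optimal finite-time order.** Let $q_j$ be the probability that arm $j$ is optimal, and let $\Delta_j$ be its smallest positive gap. The regret of PCB is at most a universal constant times
$$\sum_j\frac1{\Delta_j}\ln\Big(e+\min\Big\{n\Delta_j^2,\frac K{q_j}\Big\}\Big).$$
Given a common lower bound on the gaps and lower bounds on the $q_j$, this is the minimax order.

### C. Organization

Section II reviews earlier work and Section III defines the model. Section IV presents the policy. Section V gives the upper and lower bounds, and Section VI concludes. The appendices contain the remaining proofs.

## II. Related Work

Lai and Robbins [2] and Burnetas and Katehakis [3] identified the optimal logarithmic coefficient for ordinary bandits. Honda and Takemura [4] gave the dual form of the relevant divergence for bounded rewards, which underlies empirical KL-UCB [5]. Confidence widths involving the ratio of time to sample size go back to Lai [6] and MOSS [7]. KL-UCB-switch [8] combines the two kinds of index to obtain two kinds of optimality. Our indexes build on these ideas.

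For known reward functions, Gan et al. [9] obtained constant regret from optimal arms with the ordinary UCB width, in a model with linear user preferences. This corresponds to the case $\epsilon=0$ raised in [1]. Balseiro et al. [10] studied the same feedback under the name cross-learning and obtained $\tilde O(\sqrt{Kn})$ regret. Schneider and Zimmert [11] obtained that rate for adversarial rewards and an unknown context distribution.

Asymptotically optimal policies are known for many structured problems [12], [13], including linear contextual bandits [14], [15]. Their optimality concerns a fixed context distribution as $n\to\infty$. Tirinzoni et al. [15] improve the handling of unbalanced contexts, but their additive term still grows polynomially when a context needed for exploration becomes rare. Bounded regret under diverse contexts appears in [14], [16]. Exploring when it is cheap is also the theme of opportunistic bandits [17].

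The closest result on the size of bounded regret is that of Degenne, Garcelon and Perchet [18]. In their context-free model, extra observations arrive at rate $\rho$, and the regret is of order $\sum_j\Delta_j^{-1}\ln(1/\rho)$, up to further logarithmic terms. We borrow their idea of applying a lower bound at the time when free samples begin to matter. In our problem, the agent must learn which pulls are free. Pulls also have several prices, and each context requires a different amount of information. To our knowledge, neither pair of matching bounds above was previously known.

## III. Problem Formulation

There are $K\ge2$ arms and $M$ contexts. The contexts $Y_1,Y_2,\dots$ are i.i.d. with law $p=(p_1,\dots,p_M)$. Successive pulls of arm $j$ reveal i.i.d. states in a measurable space $\mathcal X$, with unknown law $\nu_j$. These state sequences are independent of each other and of the contexts.

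At trial $t$, the agent sees $Y_t$, pulls an arm $A_t$, observes its state $x$, and earns $g(Y_t,x)$. The function $g$ is known and is scaled to take values in $[0,1]$. Define

$$
\theta_{ij}=\int g(i,x)\,\nu_j(dx),\qquad \theta_i^*=\max_j\theta_{ij},\qquad \Delta_{ij}=\theta_i^*-\theta_{ij},\qquad b_i=\sup_x g(i,x).
$$

The regret is $R_n=\mathbb E\sum_{t\le n}\Delta_{Y_tA_t}$. We write $\ln_+u=\ln\max\{1,u\}$ and $1/0=\infty$, and use the following notation.

| Symbol | Meaning |
|---|---|
| $T_j(t)$ | number of pulls of arm $j$ in trials $1,\dots,t$ |
| $N_i(t)$ | number of occurrences of context $i$ in trials $1,\dots,t$ |
| $W_j(n,w)$ | number of trials $t\le n$ with $A_t=j$ and $\Delta_{Y_tj}>w$ |
| $q_j(w)$ | $\sum_{i:\Delta_{ij}\le w}p_i$, with $q_j=q_j(0)$ |
| $\mathcal J$ | set of arms that have a positive gap for some context |
| $\Delta_j$ | smallest positive gap of an arm $j\in\mathcal J$ |

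Ties between optimal arms are allowed. Integrating over the gap gives

$$
R_n=\sum_j\int_0^1\mathbb E\,W_j(n,w)\,dw. \tag{2}
$$

For a law $\nu$ on $\mathcal X$ and a real number $\mu<b_i$, let

$$
d_i(\nu,\mu)=\sup_{0\le\lambda<1}\int\ln\Big(1-\lambda+\lambda\,\frac{b_i-g(i,x)}{b_i-\mu}\Big)\,\nu(dx), \tag{3}
$$

and let $d_i(\nu,\mu)=\infty$ for $\mu\ge b_i$. This is the dual form [4] of the least Kullback–Leibler divergence needed to raise the mean reward in context $i$ above $\mu$. Lemma 2 proves every property of it that we use.

Call an instance *regular* if $\theta_i^*<b_i$ for all $i$. For such an instance, put $D_{ij}=d_i(\nu_j,\theta_i^*)$. By Lemma 2, $2\Delta_{ij}^2\le D_{ij}<\infty$. Our measure of difficulty is

$$
\Gamma_n=\sum_{j}\int_0^1L_j\big(H_j(n,w)\big)\,dw, \tag{4}
$$

where, with an empty maximum read as zero,

$$
H_j(n,w)=\min\Big\{n,\frac1{q_j(w)}\Big\},\qquad L_j(H)=\max_{i:\Delta_{ij}>0}\frac{\ln_+(p_iH)}{D_{ij}}.
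$$

Informally, $L_j(H)$ is the number of samples of arm $j$ needed by time $H$. Contexts offering a sample at cost at most $w$ first appear around time $1/q_j(w)$. Samples needed before then cost more than $w$.

## IV. Discrete Contexts

### A. Index Policies

DCB($\epsilon$) adds a width of order $\sqrt{(\ln t)/s}$ to an empirical mean based on $s$ samples. Formula (4) calls for three changes. The width should be measured by $d_i$. The confidence level for context $i$ should depend on $N_i(t)$. Finally, samples needed by an expensive context should be collected beforehand in a cheaper one.

### B. New Policy

At a trial $t>K$ with context $y=Y_t$, write $s_j=T_j(t-1)$. Let $\hat\nu_j$ be the empirical law of the observed states of arm $j$. Let $\hat\theta_{ij},\hat\theta_i^*,\hat\Delta_{ij}$ be the means, best means and gaps under these empirical laws. Set

$$
h(t)=(\ln t)^{3/4},\qquad f(u,s)=\ln\big(Mu\ln^2(eu)\,(s+1)^3\big).
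$$

Each arm has a loose index $V_j$ and a tight index $U_j$:

$$
\begin{aligned}
V_j&=\hat\theta_{yj}+\frac{2+\sqrt{2\ln(t/s_j)}}{\sqrt{s_j}},\\
\kappa_j&=\sup\{\mu<b_y:\ s_jd_y(\hat\nu_j,\mu)\le f(N_y(t),s_j)\},\\
U_j&=\min\{V_j,\ \kappa_j+2/\sqrt{s_j}\}.
\end{aligned}
$$

It also has a *balance*, which measures the evidence held in excess of current needs:

$$
B_j=\min\Big\{s_j,\ \min_{i:\hat\Delta_{ij}\ge\hat\Delta_{yj}}\big[s_jd_i(\hat\nu_j,\hat\theta_i^*)-\ln(1+N_i(t))\big]\Big\}.
$$

**Algorithm 1 (PCB).** Pull each arm once. At every later trial:

1. Call arm $j$ *eligible* if $V_j\ge\max_kU_k$.
2. Call arm $j$ *due* if $B_j\le(2-\hat\Delta_{yj})h(t)$.
3. If some arms are both eligible and due, pull the least-pulled one among them. Otherwise pull an arm maximizing $U_j$. Break ties by a fixed order.

An arm becomes due slightly earlier in contexts where its gap is smaller. This moves exploration to the cheapest context that occurs often enough. Eligibility limits the damage done by inaccurate estimates, since at every trial $t>K$,

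$$
V_{A_t}\ge\max_kU_k. \tag{5}
$$

Lemma 2(a) gives $\hat\theta_{yj}\le\kappa_j\le1$, so $\hat\theta_{yj}\le U_j\le3$.

PCB needs neither $n$ nor $p$. It stores the empirical state laws. This takes $K|\mathcal X|+M$ counters when $\mathcal X$ is finite. Otherwise its storage, unlike that of DCB($\epsilon$), may grow with time.

## V. Regret Analysis of PCB

By (2), it is enough to count the pulls whose gap exceeds a given level. We do this in two ways.

**Theorem 1 (Finite-time bound on costly pulls).** *There is a universal constant $C_0$ such that, for every instance, every $n$ and $j$, and every $w\in(0,1]$, PCB satisfies*

$$
\mathbb E\,W_j(n,w)\le\frac{C_0}{w^2}\ln\Big(e+\min\Big\{nw^2,\frac K{q_j}\Big\}\Big).
$$

**Theorem 2 (Sharp bound on costly pulls).** *For every regular instance there is a constant $C$, depending only on $g$ and $\nu_1,\dots,\nu_K$, such that for all $n,p,j$ and $w\in[0,1]$, PCB satisfies*

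$$
\mathbb E\,W_j(n,w)\le L_j(H)+C(1+\ln H)^{3/4},\qquad H=H_j(n,w).
$$

Theorem 1 is proved in Appendix C. It rests on the following lemma, proved in Appendix B, which involves neither the gaps nor the number of contexts.

**Lemma 1 (Sampling rate of optimal arms).** *Let $q_j>0$, let $m,z\ge1$ be real, and let $\tau\le me^z$ be a positive integer. Under PCB,*

$$
\Pr\{T_j(\tau)\le m\}\le\frac{54Kzm}{q_j\tau}.
$$

*Proof sketch of Theorem 2.* Once the estimates are accurate, a pull of arm $j$ at time $t$ with gap above $w$ implies $s_j\le L_j(t)+O(h(t))$. It also implies that $j$ was due at every trial in $(t/2,t]$ where its gap was at most $w$. At each of those trials, PCB pulled an arm with $O(\ln t)$ samples. There were therefore only $O(\ln t)$ such trials, which forces $tq_j(w)=O(\ln t)$. The full proof is in Appendix D.

### A. Upper Bound on Regret

**Theorem 3 (Regret bound for PCB).**

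*(a) For every instance and every $n$,*

$$
R_n\le7C_0\sum_{j\in\mathcal J}\frac1{\Delta_j}\ln\Big(e+\min\Big\{n\Delta_j^2,\frac K{q_j}\Big\}\Big).
$$

*(b) For every regular instance there is a constant $C$, depending only on $g$ and $\nu_1,\dots,\nu_K$, such that for all $n$ and all $p$,*

$$
R_n\le\Gamma_n+C(1+\Gamma_n)^{3/4}.
$$

*Proof.* (a) Denote the logarithm in the $j$-th term by $\Lambda_j\ge1$. The count $W_j(n,w)$ is constant on $0\le w<\Delta_j$. Theorem 1 at $w=\Delta_j/2$ therefore bounds this part of the integral in (2) by $4C_0\Lambda_j/\Delta_j$. The remaining part is at most

$$
C_0\int_{\Delta_j}^\infty\frac{\Lambda_j+2\ln(w/\Delta_j)}{w^2}\,dw=\frac{C_0(\Lambda_j+2)}{\Delta_j}\le\frac{3C_0\Lambda_j}{\Delta_j}.
$$

(b) We claim that, with $C$ independent of $n$ and $p$,

$$
\ln H_j(n,w)\le\ln H_j(n,0)\le C(1+\Gamma_n). \tag{6}
$$

This is immediate if $q_j\ge1/2$. Otherwise some context $i$ has $\Delta_{ij}>0$ and $p_i\ge1/(2M)$. Since $H_j(n,w)=H_j(n,0)$ for $w<\Delta_j$,

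$$
\Gamma_n\ge\frac{\Delta_j}{D_{ij}}\big(\ln H_j(n,0)-\ln(2M)\big),
$$

which proves (6). Now insert Theorem 2 into (2) and apply (6). ∎

*Remark 1 (Fixed context distribution).* If $p$ is fixed and has full support, then

$$
\Gamma_n=\Big(\sum_{j:q_j=0}\frac{\Delta_j}{\min_iD_{ij}}\Big)\ln n+O(1).
$$

This is the coefficient suggested by the Graves–Lai theory [12]. It is at most $\sum_{j:q_j=0}1/(2\Delta_j)$, and hence at most one sixteenth of the coefficient in (1). An arm $j\in\mathcal J$ with $q_j>0$ contributes $O(\Delta_j^{-1}\ln(K/q_j))$ at all horizons. This replaces the polynomial additive term in (1) by a logarithmic one.

*Remark 2 (Rare contexts).* Let $p=(1-\rho,\rho)$ with $\rho\le1/2$, and suppose $\Delta_{1j}>\Delta_{2j}$. If $\Delta_{2j}=0$, the contribution of arm $j$ to $\Gamma_n$ is

$$
\frac{\Delta_{1j}}{D_{1j}}\ln\min\{n,1/\rho\}+O(1).
$$

If $\Delta_{2j}>0$ and $\rho=n^{-\alpha}$ with $0<\alpha<1$, it is

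$$
\Big(\Delta_{2j}\max\Big\{\frac1{D_{1j}},\frac{1-\alpha}{D_{2j}}\Big\}+\frac{\alpha(\Delta_{1j}-\Delta_{2j})}{D_{1j}}\Big)\ln n+O(1).
$$

Neither expression can be recovered from the coefficient in Remark 1.

*Remark 3 (General context spaces).* The proof of Theorem 1 uses finiteness of the context space only to control $\kappa_j$. If one sets $U_j=V_j$ and always pulls a maximizer, Theorem 1 holds on any measurable context space.

### B. Asymptotic Lower Bound

Consider policies that may know $p$ but are not told the horizon. Call such a policy *uniformly consistent* if $\sup_pR_n=O(n^\alpha)$ for every choice of arm laws and every $\alpha>0$. Running UCB1 separately in each context has this property. So does PCB, by Theorem 3(a).

**Theorem 4 (Uniform lower bound).** *Fix a uniformly consistent policy, a regular instance and $\delta>0$. There is a constant $C_\delta$ such that, for all $n$ and all $p$,*

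$$
R_n\ge(1-\delta)\Gamma_n-C_\delta.
$$

The proof is in Appendix E. Consequently, for fixed regular arm laws, PCB satisfies $R_n/\Gamma_n\to1$ along every sequence of pairs $(n,p)$ with $\Gamma_n\to\infty$. No uniformly consistent policy has a smaller limit inferior along any such sequence.

### C. Minimax Lower Bound

The constants in Theorems 3(b) and 4 depend on the arm laws. The next result shows that Theorem 3(a) has the correct order when the gaps and the number of arms also vary.

**Theorem 5 (Minimax lower bound).** *Let $K\ge2$, $0<\Delta\le1/4$ and $n\ge K\ln K/\Delta^2$. Let $r_1,\dots,r_K\ge0$ satisfy $\sum_jr_j\le1/2$. There are a reward function and a distribution on $2K$ contexts with the following property. For every policy, even one that knows all these parameters, there are arm laws with $\Delta_j\ge\Delta$ and $q_j\ge r_j$ for all $j$ such that*

$$
R_n\ge\frac{c_0}\Delta\sum_{j=1}^K\ln\Big(e+\min\Big\{n\Delta^2,\frac K{r_j}\Big\}\Big),
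$$

*where $c_0>0$ is universal.*

The proof is in Appendix F. On this class, Theorem 3(a) gives the same expression with $14C_0$ in place of $c_0$, because $(\Lambda+2\ln u)/u\le2\Lambda$ for $u,\Lambda\ge1$.

## VI. Conclusion

With a known reward function, the regret is determined by when each sample is needed and by the cheapest context available at that time. Formula (4) expresses this cost, and PCB attains it to first order uniformly over horizons and context distributions. The same policy has the optimal finite-time order on the classes of Theorem 5. We do not claim that the remainder exponent $3/4$ is optimal. Extending the sharp formula to continuous contexts, and attaining it with bounded storage for general state spaces, remain open.

## Appendix A. Concentration and Information Inequalities

Let $\bar Z_s$ be the average of the first $s$ terms of an i.i.d. sequence in $[0,1]$ with mean $\mu$, and let $z>0$. By Hoeffding's lemma, $\exp(4zs(\bar Z_s-\mu)-2z^2s)$ is a supermartingale. Ville's inequality gives

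$$
\Pr\{\exists s\ge m:\ \bar Z_s-\mu\ge z\}\le e^{-2mz^2}. \tag{7}
$$

The same bound holds for lower deviations.

For the empirical distribution function of $s$ i.i.d. real variables, the Dvoretzky–Kiefer–Wolfowitz inequality [19] states that

$$
\Pr\{\|\hat F_s-F\|_\infty>z\}\le2e^{-2sz^2}. \tag{8}
$$

A binomial variable $N$ with mean $\mu$ has $\mathbb Ee^N\le e^{2\mu}$ and $\mathbb Ee^{-N}\le e^{-\mu/2}$. Hence

$$
\Pr\{N>2\mu+2\ln t\}\le t^{-2},\qquad\Pr\{N<\mu/2-2\ln t\}\le t^{-2}. \tag{9}
$$

Next, consider two instances that differ only in that $\nu_j$ is replaced by $\nu_j'$. Let $I$ be a set of contexts. Suppose that, throughout $I$, arm $j$ has gap at least $\eta$ in the first instance and every other arm has gap at least $\eta$ in the second. Then, for any policy and positive integer $H$, the two regrets satisfy

$$
R_H+R_H'\ge\tfrac12\,\eta\,p(I)H\exp\big(-\mathbb E[T_j(H)]\,\mathrm{KL}(\nu_j,\nu_j')\big), \tag{10}
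$$

with the expectation taken in the first instance. Indeed, given $Y_t\in I$, the two laws of the observations preceding the choice of $A_t$ have divergence $\mathbb E[T_j(t-1)]\,\mathrm{KL}(\nu_j,\nu_j')$, by the chain rule. Apply the Bretagnolle–Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ [20, Theorem 14.2] to $E=\{A_t=j\}$, and sum over $t\le H$.

The following properties are variants of known facts [4], [8]. Part (c) uses the averaging argument of [21]; mixtures are used for the same purpose in [22].

**Lemma 2 (Properties of the divergence).** *Fix $i$ and $\nu$, and write $d=d_i$, $b=b_i$ and $\theta=\int g(i,\cdot)\,d\nu$. Let $\mu<b$.*

*(a) The value $d(\nu,\mu)$ is finite and nonnegative, and it is zero if $\mu\le\theta$. For $\mu'\le\mu$,*
$$0\le d(\nu,\mu)-d(\nu,\mu')\le\ln\frac{b-\mu'}{b-\mu}.$$

*(b) If $\theta<\mu$ and $\delta>0$, some law $\nu'$ has mean reward above $\mu$ in context $i$ and $\mathrm{KL}(\nu,\nu')\le d(\nu,\mu)+\delta$. Consequently $d(\nu,\mu)\ge2(\mu-\theta)^2$.*

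*(c) If $\theta<b$ and $\hat\nu$ is the empirical law of $s$ samples from $\nu$, then*
$$\Pr\{s\,d(\hat\nu,\theta)>z\}\le e(s+1)e^{-z}.$$

*(d) Suppose $\mu\ge0$ and the distribution functions of $g(i,\cdot)$ under $\nu$ and $\nu'$ differ by at most $\eta$. Then, for every $s\ge2$,*
$$|d(\nu,\mu)-d(\nu',\mu)|\le\frac2s+\eta\ln\frac{sb}{b-\mu}.$$

*Proof.* Put $Z=(b-g(i,\cdot))/(b-\mu)$, a bounded nonnegative function.

(a) Boundedness gives finiteness, and $\lambda=0$ gives nonnegativity. If $\mu\le\theta$, then $\mathbb E_\nu Z\le1$, so Jensen's inequality gives $d=0$. Passing from $\mu'$ to $\mu$ multiplies the argument of the logarithm in (3) by a factor between $1$ and $(b-\mu')/(b-\mu)$.

(b) The function $\psi(\lambda)=\mathbb E_\nu\ln(1-\lambda+\lambda Z)$ is smooth and concave on $[0,1)$, with $\psi'(0)>0$. Fix $a\in(0,1)$. Choose $\lambda$ with $0\le(1-\lambda)\psi'(\lambda)\le a/2$: take a zero of $\psi'$ if there is one, and otherwise take $\lambda$ close to $1$. For $\omega=1/(1-\lambda+\lambda Z)$,

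$$
\mathbb E_\nu\omega=1-\lambda\psi'(\lambda)\le1,\qquad\mathbb E_\nu[Z\omega]=1+(1-\lambda)\psi'(\lambda)\le1+a/2.
$$

Form $\nu'$ from the measure $(1-a)\omega\,d\nu$ by placing the missing mass at a state with $Z\le a/2$. Then $\mathbb E_{\nu'}Z\le(1-a)(1+a/2)+a/2<1$, so the new mean exceeds $\mu$. Also, $\mathrm{KL}(\nu,\nu')\le\psi(\lambda)-\ln(1-a)$. Taking $a$ small proves the first claim. The second follows from Pinsker's inequality.

(c) Take $\mu=\theta$, and let $G(\lambda)=\prod_{r\le s}(1-\lambda+\lambda Z_r)$, so that $\mathbb EG(\lambda)=1$. Each factor is affine and nonnegative on $[0,1]$. Thus, for $\lambda_0,u\in[0,1]$,

$$
G\Big(\frac{s\lambda_0+u}{s+1}\Big)\ge\Big(\frac s{s+1}\Big)^sG(\lambda_0)\ge\frac{G(\lambda_0)}e.
$$

Integrating over $u$ yields $e^{s\,d(\hat\nu,\theta)}\le e(s+1)\int_0^1G$. Apply Markov's inequality.

(d) Replacing $\lambda$ by $(1-1/s)\lambda$ lowers the integrand of (3) by at most $-\ln(1-1/s)\le2/s$. For $\lambda\le1-1/s$, the integrand is a smooth monotone function of the reward, with values in $[-\ln s,\ln(b/(b-\mu))]$. Integration by parts bounds the difference of its two integrals by $\eta\ln(sb/(b-\mu))$. ∎

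## Appendix B. Proof of Lemma 1: Sampling Rate of Optimal Arms

**Lemma 3 (Low indexes).** *Fix a map $k(\cdot)$ from contexts to arms and $\epsilon\in(0,1]$. The expected number of trials $t>K$ at which the arm $k=k(Y_t)$ satisfies*
$$U_k<\theta_{Y_tk}+2/\sqrt{s_k}-\epsilon$$
*is at most $8/\epsilon^2$.*

*Proof.* Condition on the whole context sequence. At such a trial, either

$$
\hat\theta_{Y_tk}+\sqrt{2\ln(t/s_k)/s_k}<\theta_{Y_tk}-\epsilon\qquad\text{or}\qquad\kappa_k<\theta_{Y_tk}.
$$

Suppose the first event occurs with $a\le s_k<2a$, where $a\in\{1,2,4,\dots\}$. The empirical mean is then too low by at least $\epsilon+\sqrt{\ln_+(t/2a)/a}$. By (7), this has probability at most $e^{-2a\epsilon^2}\min\{1,(2a/t)^2\}$. The sum over $t$ is at most $4ae^{-2a\epsilon^2}$. Summing over $a$ gives at most

$$
8\int_0^\infty e^{-2u\epsilon^2}du=4/\epsilon^2.
$$

The second event has probability zero if $\theta_{Y_tk}=b_{Y_t}$. Otherwise it implies $s_kd_{Y_t}(\hat\nu_k,\theta_{Y_tk})>f(N_{Y_t}(t),s_k)$. Each value of the pair $(Y_t,N_{Y_t}(t))$ occurs at most once. Lemma 2(c) and a union bound over sample sizes bound the expected count by

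$$
\sum_{i=1}^M\sum_{u\ge1}\sum_{s\ge1}\frac e{Mu\ln^2(eu)(s+1)^2}\le2e\Big(\frac{\pi^2}6-1\Big)<4.\qquad∎
$$

Call the pull at trial $t$ *$\epsilon$-inflated* if $t\le K$ or $V_{A_t}\ge\theta_{Y_tA_t}+\epsilon$.

**Lemma 4 (High indexes).** *Let $\epsilon\in(0,1]$ and $z\ge1$, and consider the $\epsilon$-inflated pulls of an arm $k$ at trials $t\le e^z/\epsilon^2$. Their expected number is at most $50z/\epsilon^2$. The expected number of them with $s_k\ge48z/\epsilon^2$ is at most $e^{-z}/\epsilon^2$.*

*Proof.* If $s_k\ge48z/\epsilon^2$ and $t\le e^z/\epsilon^2$, the squared width in $V_k$ is at most $(8+4z)/s_k\le\epsilon^2/4$. An inflated pull then requires $\hat\theta_{Y_tk}-\theta_{Y_tk}\ge\epsilon/2$. By (7), conditionally on $Y_t$, this has probability at most $e^{-24z}$. Summing over $t$ proves the second claim. At most $48z/\epsilon^2+1$ pulls have a smaller value of $s_k$, which proves the first. ∎

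*Proof of Lemma 1.* Set $\epsilon=m^{-1/2}$. Count the trials $t\le\tau$ with $\Delta_{Y_tj}=0$ and $T_j(t-1)\le m$. Since $Y_t$ is independent of the past, their expected number is at least $q_j\tau\Pr\{T_j(\tau)\le m\}$.

Suppose such a trial has $t>K$ and is not counted by Lemma 3 with $k(\cdot)\equiv j$. Then (5) gives

$$
V_{A_t}\ge U_j\ge\theta^*_{Y_t}+2\epsilon-\epsilon\ge\theta_{Y_tA_t}+\epsilon,
$$

so the pull is $\epsilon$-inflated. Lemmas 3 and 4 therefore bound the expected count by $8m+50Kzm\le54Kzm$. ∎

## Appendix C. Proof of Theorem 1: Finite-Time Bound on Costly Pulls

Set $\epsilon=w/2$, and apply Lemma 3 to a map that selects an optimal arm in each context. By (5), every pull with gap above $w$ is either counted by that lemma or is $\epsilon$-inflated. Thus

$$
\mathbb EW_j(n,w)\le8/\epsilon^2+\mathbb EI,
$$

where $I$ is the number of $\epsilon$-inflated pulls of $j$ up to trial $n$. Lemma 4 with $z=\ln(e+n\epsilon^2)$ gives

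$$
\mathbb EI\le50\,\epsilon^{-2}\ln(e+n\epsilon^2). \tag{11}
$$

Now suppose $q_j>0$. For $z=0,1,\dots$, let block $z$ consist of the pulls of $j$ with $48z/\epsilon^2\le s_j<48(z+1)/\epsilon^2$. Each block contains at most $49/\epsilon^2$ pulls.

For $z\ge1$, put $\tau_z=\lfloor e^z/\epsilon^2\rfloor\ge e^z/(2\epsilon^2)$. By Lemma 4, the expected number of inflated pulls in block $z$ up to time $\tau_z$ is at most $e^{-z}/\epsilon^2$. The block can contain a later pull only if $T_j(\tau_z)\le96z/\epsilon^2$. By Lemma 1, this has probability at most

$$
10368\,(K/q_j)\,z^2e^{-z}\le Ae^{-z/2},\qquad A=23000\,K/q_j.
$$

Since $\sum_{z\ge1}\min\{1,Ae^{-z/2}\}\le2\ln A+2$, summing over the blocks gives

$$
\mathbb EI\le\epsilon^{-2}\big(1+49(2\ln A+3)\big). \tag{12}
$$

The smaller of (11) and (12) yields the theorem. ∎

## Appendix D. Proof of Theorem 2: Sharp Bound on Costly Pulls

We may assume that some gap is positive. Let $\gamma$ be the smallest positive difference between two of the numbers $\Delta_{ik}$. Every positive gap is at least $\gamma$.

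Constants $C$, which may change from line to line, depend only on $g$ and the arm laws. All $o(\cdot)$ terms refer to $t\to\infty$ and have deterministic bounds independent of $n,p,w$. We choose a constant $t_0$, with the same dependence as $C$, large enough for the comparisons below. A *costly pull* is one counted by $W_j(n,w)$.

**a) Minimum sample sizes.** For large $t$, an arm with $s_k\le h(t)$ is due. It is also eligible, because $V_k\ge\sqrt{2\ln(t/h(t))/h(t)}\ge3$.

Suppose $T_k(t-1)<h(t)/2$. For large $t$, arm $k$ is then eligible and due throughout $(t/2,t]$. Every arm pulled in this interval therefore has fewer than $h(t)/2$ previous pulls. There can be at most $K(h(t)/2+1)$ such trials, a contradiction. Hence, for all sufficiently large $t$,

$$
s_k\ge h(t)/2\quad\text{for every }k. \tag{13}
$$

**b) Accurate estimates.** Let $F_{ik}$ be the distribution function of $g(i,\cdot)$ under $\nu_k$. Let $\hat F_{iks}$ be its empirical version from the first $s$ states in the sequence of arm $k$. Let $\sigma$ be the least positive integer such that

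$$
\|\hat F_{iks}-F_{ik}\|_\infty\le s^{-2/5}\quad\text{for all }i,k\text{ and all }s\ge\sigma.
$$

By (8), $\Pr\{\sigma>s\}\le2MK\sum_{r\ge s}e^{-2r^{1/5}}$. Therefore

$$
\tau=\max\{t_0,\ 2\exp((2\sigma)^{4/3})\}
$$

satisfies $\mathbb E[\sigma+\ln\tau]\le C$.

If $s_k\ge\sigma$, every empirical mean of arm $k$ is within $s_k^{-2/5}$ of its expectation. The definition of $V_k$ then gives

$$
s_k\ge\sigma\ \text{ and }\ V_k\ge\theta_{Y_tk}+\gamma/2\quad\Longrightarrow\quad s_k\le C\ln t. \tag{14}
$$

For $t\ge\tau/2$, (13) gives $s_k\ge\sigma$ for every arm. By regularity and Lemma 2(a) and (d), for all $i,k$ and $\mu\in\{\hat\theta_i^*,\ \hat\theta_i^*-2/\sqrt{s_k}\}$,

$$
|\hat\theta_{ik}-\theta_{ik}|+|\hat\Delta_{ik}-\Delta_{ik}|+|d_i(\hat\nu_k,\mu)-D_{ik}|\le\frac{C\ln\ln t}{(\ln t)^{3/10}}=o\Big(\frac{h(t)}{\ln t}\Big). \tag{15}
$$

**c) Early trials.** Apply Lemma 3 to optimal arms, with $\epsilon=\gamma/2$. By (5), a costly pull at a trial $K<t<\tau$ not counted by that lemma has $V_j\ge\theta_{Y_tj}+\gamma/2$. By (14), it has $s_j\le\sigma+C\ln\tau$. Distinct pulls have distinct values of $s_j$. Thus the expected number of costly pulls before $\tau$ is at most $C$.

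**d) Atypical contexts.** Call $t\ge3$ *typical* if, for every $i$:

* $N_i(t)\le2tp_i+2\ln t$;
* each of $[1,t/2]$ and $(t/2,t]$ contains at least $tp_i/6-2\ln t$ occurrences of $i$.

Both intervals contain at least $t/3$ trials. By (9), $t$ is atypical with probability at most $3M/t^2$, so the expected number of atypical trials is at most $C$. For typical $t$,

$$
|\ln(1+N_i(t'))-\ln_+(tp_i)|\le\ln(12\ln t)=o(h(t))\qquad\text{for }t/2<t'\le t. \tag{16}
$$

**e) Sample size at a costly pull.** Consider a costly pull at a typical trial $t\ge\tau$. Write $y=Y_t$, $s=T_j(t-1)$ and $h=h(t)$. We claim that either

$$
s\le(2-\Delta_{yj})h+o(h), \tag{17}
$$

or there is a context $i$ with $\Delta_{ij}\ge\Delta_{yj}$ such that

$$
sD_{ij}-\ln_+(tp_i)\le(2-\Delta_{yj})h+o(h). \tag{18}
$$

Suppose first that $j$ is due. If $B_j=s$, then (15) gives (17). Otherwise $B_j$ is attained at a context $i$ with $\hat\Delta_{ij}\ge\hat\Delta_{yj}$. By (15) and the definition of $\gamma$, we have $\Delta_{ij}\ge\Delta_{yj}$. Being due implies $s(D_{ij}-o(1))\le\ln(1+t)+2h$, so $s\le C\ln t$. Now (15) and (16) give (18).

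Suppose instead that $j$ is pulled as a maximizer of $U$. Then $U_j\ge\hat\theta_y^*$, so $\kappa_j\ge\hat\theta_y^*-2/\sqrt s$. Since $d_y$ is monotone and continuous in $\mu<b_y$,

$$
s\,d_y(\hat\nu_j,\hat\theta_y^*-2/\sqrt s)\le f(N_y(t),s)\le C\ln t.
$$

By (15), again $s\le C\ln t$. Consequently $f(N_y(t),s)\le\ln N_y(t)+o(h)$, and (15) and (16) give (18) with $i=y$. This proves the claim.

In case (18), we have $D_{ij}\ge2\Delta_{ij}^2\ge2\Delta_{yj}^2$. Thus, in either case,

$$
s\le(1+o(1))\frac{\ln t}{2\Delta_{yj}^2}. \tag{19}
$$

**f) Time of a costly pull.** Keep the same trial $t$. Consider any $t'\in(t/2,t]$ whose context $y'$ has $\Delta_{y'j}\le w$. Then $\Delta_{y'j}\le\Delta_{yj}-\gamma$ and $T_j(t'-1)\le s$. Estimate (15) applies at $t'$, and $h(t')=(1+o(1))h$.

At trial $t'$, we have $B_j\le(2-\Delta_{yj})h+o(h)$. In case (17), this follows from $B_j\le s$. In case (18), the context $i$ satisfies $\hat\Delta_{ij}\ge\hat\Delta_{y'j}$ at $t'$, and the bound follows from (15), (16) and (19). On the other hand,

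$$
(2-\hat\Delta_{y'j})h(t')\ge(2-\Delta_{yj}+\gamma)h-o(h).
$$

Hence $j$ is due at $t'$.

By (19), the width in $V_j$ at $t'$ is at least

$$
\sqrt{2\ln(t/2s)/s}\ge(2-o(1))\Delta_{yj}\ge\Delta_{yj}.
$$

So $V_j\ge\theta_{y'j}+\Delta_{yj}-o(1)\ge\theta^*_{y'}+\gamma/2$ at that trial. Let $k=A_{t'}$. There are two cases.

* If $j$ is eligible, the least-pulled rule gives $s_k\le s\le C\ln t$.
* If $j$ is not eligible, (5) gives $V_k>V_j\ge\theta_{y'k}+\gamma/2$. Then (14) gives $s_k\le C\ln t$.

There are therefore at most $K(C\ln t+1)$ such trials $t'$. Since $t$ is typical, there are at least $tq_j(w)/6-2M\ln t$. Thus $tq_j(w)\le C\ln t$. Together with $t\le n$, this gives

$$
t\le CH\ln t,\qquad H=H_j(n,w).
$$

It follows that $\ln t\le C(1+\ln H)$ and $\ln_+(tp_i)\le\ln_+(Hp_i)+\ln(C\ln t)$. Either (17) or (18) now yields

$$
s\le L_j(H)+C(1+\ln H)^{3/4}.
$$

Each value of $s$ belongs to at most one pull. Adding the contributions of c) and d) completes the proof. ∎

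## Appendix E. Proof of Theorem 4: Uniform Lower Bound

Fix $\alpha\in(0,1)$ and a pair $(i,j)$ with $\Delta_{ij}>0$. By Lemma 2(b), there is a law $\nu_j'$ whose mean in context $i$ exceeds $\theta_i^*$ and for which $\mathrm{KL}(\nu_j,\nu_j')\le(1+\alpha)D_{ij}$. This law depends on neither $n$ nor $p$.

Uniform consistency gives $R_H+R_H'\le C_\alpha H^\alpha$ for all positive integers $H$ and all $p$. Apply (10) with $I=\{i\}$. Since $T_j(H)\ge0$, we obtain, after enlarging $C_\alpha$,

$$
(1+\alpha)D_{ij}\,\mathbb ET_j(H)\ge\ln_+(p_iH)-\alpha\ln H-C_\alpha.
$$

Divide by $(1+\alpha)D_{ij}$, use $\ln_+(p_iH)\le\ln H$, and maximize over $i$. This gives

$$
\mathbb ET_j(H)\ge L_j(H)-C\alpha\ln H-C_\alpha,
$$

where $C$ does not depend on $\alpha$.

Now take $H=\lfloor H_j(n,w)\rfloor\ge H_j(n,w)/2$. Up to time $H$, the expected number of trials at which arm $j$ has gap at most $w$ is $Hq_j(w)\le1$. Hence

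$$
\mathbb EW_j(n,w)\ge\mathbb ET_j(H)-1\ge L_j(H_j(n,w))-C\alpha\ln H_j(n,w)-C_\alpha.
$$

By (2) and (6), $R_n\ge\Gamma_n-C\alpha(1+\Gamma_n)-C_\alpha$. Choose $\alpha$ with $C\alpha\le\delta$. ∎

## Appendix F. Proof of Theorem 5: Minimax Lower Bound

Let $\mathcal X=\{0,1\}^{2K}$ and $g(i,x)=x_i$. Give context $K+j$ probability $r_j$. Divide the remaining mass, which is at least $1/2$, equally among the *main* contexts $1,\dots,K$.

In every instance below, coordinate $K+k$ of arm $j$ equals $1$ if $j=k$ and $0$ otherwise. This ensures $q_j\ge r_j$. All positive gaps will belong to $\{\Delta,2\Delta,1\}$. Fix a policy, and let $\bar R$ be $\Delta$ times its largest regret $R_n$ over these instances.

**a) Independent best arms.** Draw $J_1,\dots,J_K$ independently and uniformly from the arms. Given these, let the main coordinates of each arm $j$ be independent, with coordinate $i$ Bernoulli with mean $\frac12+\Delta\mathbf 1\{J_i=j\}$. Put

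$$
m=\frac{\ln K}{8\Delta^2},\qquad H=\Big\lceil\frac{Km}{200}\Big\rceil\le n.
$$

Fix $t\le H$. The set $S=\{j:T_j(t-1)>m\}$ has at most $K/200$ elements. Let $u_j$ be the fraction of main contexts $i$ with $J_i=j$, so that $\mathbb E\sum_ju_j^2\le2/K$. By Cauchy–Schwarz,

$$
\Pr\{J_{Y_t}\in S\mid Y_t\le K\}=\mathbb E\sum_{j\in S}u_j\le\sqrt{\frac K{200}\cdot\frac2K}=\frac1{10}.
$$

Next, condition on $Y_t=i\le K$. Let $P_j$ be the law given $J_i=j$. Let $Q$ be the law in which coordinate $i$ of every arm has mean $1/2$, with the other coordinates generated as before.

The event $E_j=\{A_t=j,\ T_j(t-1)\le m\}$ depends on the states of arm $j$ only through the first $\lfloor m\rfloor$ of them. The likelihood ratio of these states has second moment $(1+4\Delta^2)^{\lfloor m\rfloor}\le\sqrt K$ under $Q$. The events $E_j$ are disjoint, so two applications of Cauchy–Schwarz give

$$
\frac1K\sum_jP_j(E_j)\le\frac{K^{1/4}}K\sum_j\sqrt{Q(E_j)}\le K^{-1/4}<0.85.
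$$

Given a main context, the policy therefore errs with probability at least $0.05$ at each trial $t\le H$. Its regret, averaged over $J_1,\dots,J_K$, is at least $H\Delta/40$. Hence

$$
\bar R\ge K\ln K/64000. \tag{20}
$$

**b) A common best arm.** Relabel the arms so that $r_1=\max_jr_j$. Now let all main coordinates of an arm equal a single Bernoulli variable. In the base instance, its mean is $1/2$ for arm $1$ and $1/2-\Delta$ for the others. Alternative $j\ne1$ raises the mean of arm $j$ to $1/2+\Delta$. The divergence between the two laws of arm $j$ is

$$
2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2.
$$

Let $\xi_j=\min\{n\Delta^2,1/r_j\}\ge1$ and $n_j=\lfloor\xi_j/\Delta^2\rfloor$, so that $\xi_j/(2\Delta^2)\le n_j\le n$. Applying (10) to the main contexts at horizon $n_j$ gives, for $j\ne1$,

$$
\ln\xi_j\le\ln(16\bar R)+16\Delta^2\,\mathbb ET_j(n_j),
$$

with the expectation taken in the base instance.

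In that instance, each pull of an arm $j\ne1$ outside context $K+j$ costs at least $\Delta$. Up to time $n_j$, this context occurs $r_jn_j\le\Delta^{-2}$ times in expectation. Therefore $\Delta^2\sum_{j\ne1}\mathbb ET_j(n_j)\le\bar R+K$. Using $\ln(16\bar R)\le\ln K+16\bar R/K$, we obtain

$$
\sum_{j\ne1}\ln\xi_j\le K\ln K+32\bar R+16K.
$$

Finally, $\xi_1\le\xi_j$ for every $j$, so

$$
\sum_j\ln\big(e+\min\{n\Delta^2,K/r_j\}\big)\le K\ln(e+K)+2\sum_{j\ne1}\ln\xi_j.
$$

By (20), the right-hand side is at most a universal multiple of $\bar R$. ∎
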